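# A Pairwise Proof of the Sequential Learning Theorem

Claude

*Autonomous unpublished manuscript*

PACS. 02.70 - Computational techniques.
PACS. 89.70 - Information science.

**Abstract**

Sequential learning builds a hidden layer for a finite set of examples of two classes. Each new binary unit removes some examples of one class, until a single class is left. Marchand, Golea and Ruján proved that the resulting internal representations are linearly separable. We obtain their theorem in full by comparing one positive example with one negative example: when the hidden layer is read as a binary number, the positive example has the larger number. The proof needs no induction, no description of the internal representations, no formula for the output bias and no special case for the examples left at the end.

## 1 Introduction

Growth algorithms [1, 2, 3] enlarge a neural network during training until it reproduces the examples. The sequential procedure of Marchand, Golea and Ruján [3] adds hidden units one at a time to a single layer. Their theorem guarantees that, however these units are chosen within the rules, one output unit can complete the network. The procedure produces a *decision list* [4] whose tests are the hidden units (see [5, 6]). The theorem is therefore a form of the well-known fact that a decision list on single Boolean variables is a threshold function [7, 8].

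Three proofs of this fact are known to us. We recall them in the language of networks. The original one [3] determines the form of the internal representations in each removed cluster. It then exhibits exponentially decreasing weights, with a bias which cancels the units preceding that cluster, and corrects the bias for the patterns left at the end. The second, perhaps the simplest so far, is an induction on the length of the list (see [8]). One separates the patterns which survive the first unit, shifts the output of that unit so that it vanishes on them, and adds a sufficiently large multiple of it. The third comes from the study of "fast and frugal trees" [9, 10]. One constructs from the list a reference vector, the *splitting profile*, and shows that the list classifies each pattern by lexicographic comparison with this vector. The comparison is then expressed through dominating weights.

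The third proof is the closest to ours. Neither the use of lexicographic order nor its encoding by powers of two is new here; both also occur in the analysis of paired comparisons in [11]. Our change is to compare the examples *with each other*, where all three proofs construct a boundary and check each example against it. This brings three savings. First, there is no bias, reference vector or large constant to construct. Second, we never determine what a unit outputs on the patterns which survive it, since the rules of the procedure apply to a pair just as they stand. Third, the patterns left at the end need no base case or tie-breaking rule. The earlier proofs are already short, and it is in these respects that we consider the present one simpler.

## 2 The sequential learning theorem

Let $\vec\xi^{\,\mu}\in\{-1,+1\}^{N_i}$, $\mu=1,\ldots,M$, be distinct patterns with targets $\sigma^\mu=\pm1$. A pattern is called positive or negative according to its target. Hidden unit $k$ responds to pattern $\mu$ with

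$$S_k^\mu=\operatorname{sgn}\Big(\sum_{j=1}^{N_i}w_{k,j}\,\xi_j^\mu+w_{k,0}\Big)=\pm1, \tag{1}$$

and we say that it is *right* on this pattern if $S_k^\mu=\sigma^\mu$. With $h$ hidden units, the *internal representation* of the pattern is $\vec S^\mu=(S_1^\mu,\ldots,S_h^\mu)$. These representations are *linearly separable* if there are numbers $u_0,\ldots,u_h$ such that

$$\sigma^\mu\Big(\sum_{j=1}^h u_jS_j^\mu+u_0\Big)>0\qquad\text{for all }\mu. \tag{2}$$

Sequential learning maintains a *working set*, which at first contains every pattern. At step $k$ one chooses a sign $s_k=\pm1$ and a hidden unit $k$ obeying two rules:

(i) The unit is right on every pattern of target $-s_k$ in the working set.

(ii) The unit *excludes* from the working set one or more patterns of target $s_k$, and it is right on each of them.

The procedure ends, after $h$ steps, with a working set in which no two patterns have opposite targets.

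We can now state the theorem of [3]: **For every such procedure, the internal representations are linearly separable.**

To prove it, read $\vec S^\mu$ as a binary number, writing the digit 1 for $+1$ and the digit 0 for $-1$:

$$B^\mu=\sum_{j=1}^h 2^{h-j}\,\frac{1+S_j^\mu}{2}. \tag{3}$$

Take a positive pattern $\mu$ and a negative pattern $\nu$. They cannot both stay to the end, so let $k$ be the first unit to exclude one of them. By (i), each earlier unit is right on at least one of the two, so its digit for $\mu$ is at least its digit for $\nu$. By (i) and (ii), unit $k$ is right on both, so its digit is 1 for $\mu$ and 0 for $\nu$. The later digits are together worth at most $2^{h-k}-1$, and hence $B^\mu>B^\nu$. Thus every positive pattern has a larger number than every negative one. Since $B^\mu$ is an affine function of $\vec S^\mu$, any threshold between the two classes gives (2). This completes the proof.

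## 3 A particular output unit

Nothing below is needed for the theorem. We show here that the explicit network of [3] can be read off from it.

Let $b$ be the largest number $B^\nu$ of a negative pattern, with $b=-1$ if there is none, and put

$$u_j=2^{h-j}\quad(j=1,\ldots,h),\qquad u_0=2^h-2-2b. \tag{4}$$

By (3), the output unit then receives the total input

$$\sum_{j=1}^h u_jS_j^\mu+u_0=2(B^\mu-b)-1. \tag{5}$$

This is at least $1$ on positive patterns and at most $-1$ on negative ones. Only the bias depends on anything other than $h$.

The bias has a closed form under the conventions of [3]. Suppose that both targets occur, that the procedure stops as soon as only one remains, and that each unit $j$ excludes *all* the working patterns of target $s_j$ on which it is right. Any pattern surviving step $j$ then has $S_j^\mu=-s_j$. Choose a pattern excluded at step $h$ and a pattern of the opposite target in the working set at that step. They share their first $h-1$ digits and unit $h$ is right on both, so their numbers are consecutive. Since all negative numbers lie below all positive ones, these two must be $b$ and $b+1$. The lower one has the representation $(-s_1,\ldots,-s_{h-1},-1)$, and inserting it in (5) gives

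$$u_0=\sum_{j=1}^{h-1}2^{h-j}s_j. \tag{6}$$

Doubling all the $u_j$, including $u_0$, and then adding $s_h$ to the bias changes no output and gives eqs. (4) and (5) of [3].

Finally, as observed in [3], the procedure can always be carried through. For any pattern $\mu$ in the working set, the "Grandmother" unit

$$\vec\xi\ \longmapsto\ \sigma^\mu\operatorname{sgn}\big(\vec\xi^{\,\mu}\cdot\vec\xi+1-N_i\big)$$

outputs $\sigma^\mu$ on that pattern and $-\sigma^\mu$ on all the others. It therefore obeys (i) and (ii) with $s_k=\sigma^\mu$. Each step shrinks the working set, so at most $M$ steps are taken.

## 4 Examples

**Parity function.** Take $N_i=3$, with target $+1$ when the number $m$ of inputs equal to $+1$ is odd. Write $x=\xi_1+\xi_2+\xi_3$. The units $\operatorname{sgn}(x+2)$, $\operatorname{sgn}(-x)$ and $\operatorname{sgn}(x-2)$ exclude in turn the patterns with $m=0$, $1$ and $2$. Ordered by their numbers, the patterns are:

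| $m$ | digits | $B$ | target |
|---|---|---|---|
| 0 | 010 | 2 | $-1$ |
| 2 | 100 | 4 | $-1$ |
| 3 | 101 | 5 | $+1$ |
| 1 | 110 | 6 | $+1$ |

Here $b=4$, so (4) gives the weights $(4,2,1)$ and the bias $-2$. This agrees with (6) for the signs $(-1,+1,-1)$.

**Mirror symmetry function.** Let $N_i$ be even, with target $+1$ for the patterns which read the same in both directions. Following the familiar solution [12], put

$$D=\sum_{j=1}^{N_i/2}2^{j-1}\big(\xi_j-\xi_{N_i+1-j}\big).$$

This even integer vanishes exactly on the symmetric patterns. The units $\operatorname{sgn}(1+D)$ and $\operatorname{sgn}(1-D)$ exclude first the patterns with $D<0$ and then those with $D>0$. These two groups receive the numbers 1 and 2, while the symmetric patterns receive 3. The output weights are $(2,1)$ and the bias is $-2$.

To sum up, while two patterns of opposite targets are both in the working set, no new unit is wrong on both, and the unit which parts them is right on both. The hidden layer, read as a binary number, therefore sorts the examples by class, and the output unit only has to cut the sorted list.

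## References

[1] M. Mézard, J.-P. Nadal, *J. Phys. A* **22**, 2191–2203 (1989).

[2] P. Ruján, M. Marchand, *Complex Systems* **3**, 229–242 (1989).

[3] M. Marchand, M. Golea, P. Ruján, *Europhys. Lett.* **11**, 487–492 (1990).

[4] R. L. Rivest, *Machine Learning* **2**, 229–246 (1987).

[5] G. Turán, F. Vatan, in *Foundations of Computational Mathematics*, F. Cucker and M. Shub (eds.), (Springer, Berlin, 1997), 414–423.

[6] M. Anthony, *J. Machine Learning Research* **5**, 189–217 (2004).

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, *Information and Computation* **82**, 247–261 (1989).

[8] M. Anthony, "Decision lists and related classes of Boolean functions", in *Boolean Models and Methods in Mathematics, Computer Science, and Engineering*, Y. Crama and P. L. Hammer (eds.), (Cambridge University Press, 2010).

[9] L. Martignon, O. Vitouch, M. Takezawa, M. R. Forster, "Naive and yet enlightened: from natural frequencies to fast and frugal decision trees", in *Thinking: Psychological Perspectives on Reasoning, Judgment and Decision Making*, D. Hardman and L. Macchi (eds.), (Wiley, 2003).

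[10] L. Martignon, K. V. Katsikopoulos, J. K. Woike, *J. Math. Psychology* **52**, 352–361 (2008).

[11] L. Martignon, U. Hoffrage, *Theory and Decision* **52**, 29–71 (2002).

[12] D. E. Rumelhart, G. E. Hinton, R. J. Williams, *Nature* **323**, 533–536 (1986).
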